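# Decoupling Separation and Convergence: A Short Proof that shaDow-GCN Does Not Oversmooth

Claude

*Autonomous unpublished manuscript*

## Abstract

A shaDow-GCN embeds each node by repeated graph convolution on a fixed subgraph around it, called its scope. Zeng et al. proved that this model does not oversmooth: for continuously distributed features, targets whose scopes have different node sets almost surely receive different embeddings at infinite depth. Their proof computes the limiting embeddings by spectral analysis and then compares them. We prove the theorem without computing a limit. The input signals on which two targets merge form a linear subspace. An impulse placed in one scope and outside the other does not belong to this subspace, because graph convolution conserves a weighted sum. Hence the subspace is proper, and random features avoid it. The argument uses one identity and one inequality. It needs no eigendecomposition, mixing estimate or aperiodicity, and it remains valid for propagation rules that do not converge.

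## 1 Introduction

A Graph Convolutional Network (GCN) [3] mixes the features of adjacent nodes in each layer. On a connected graph, repeated mixing leaves embeddings that differ only by a degree factor. This is known as *oversmoothing* [4, 5]. Zeng et al. [1] avoid it by giving each target node its own subgraph, which stays fixed as layers are added. Their main guarantee, Theorem 3.2 of [1], is that targets whose subgraphs have different node sets remain distinguishable at infinite depth. Its proof has two parts:

- *Convergence.* Diagonalize the propagation matrix. Use the simplicity of its top eigenvalue, together with a bound from [6] on the other eigenvalues, to obtain a formula for the limit.
- *Separation.* Subtract the formulas for two targets. The difference vanishes only when the feature columns lie in a hyperplane.

Almost all the work is in the first part. It can be made elementary by substituting a classical proof of the convergence theorem for Markov chains [9], and this gives the simplest earlier route known to us. That route must still find a positive power of the matrix, prove a contraction estimate, and show that the limit has full support. We show that separation needs none of these steps.

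**One test input.** We keep the observation from [1] that random features avoid a proper subspace. To see that a subspace is proper, however, we do not need its equation. One vector outside it is enough. We take an impulse at a node that target $v$ sees and target $u$ does not.

**Conservation.** The response at $u$ is always zero. If the response at $v$ faded to zero, so would the response at each neighbor of $v$, and hence throughout the scope of $v$. This is impossible, since a positively weighted sum of the responses is the same at every depth.

**Extent of the result.** The two paragraphs above are the whole separation argument, and Appendix A.1 writes them out. For completeness we also prove that the limit exists, and prove the two companion theorems of [1] on GraphSAGE and GIN. Those proofs are short forms of known arguments, and the separation argument does not use them.

## 2 Preliminaries

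We follow the setting of [1]. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite undirected graph with feature matrix $X\in\mathbb R^{\mathcal V\times d}$. An extractor assigns to each target $v$ a connected subgraph $\mathcal G_{[v]}$, the *scope*, whose node set $\mathcal V_{[v]}$ contains $v$. Scopes need not be induced subgraphs. They are fixed before $X$ is drawn.

For $a\in\mathcal V_{[v]}$, let $\delta_{[v]}(a)$ be one plus the degree of $a$ in $\mathcal G_{[v]}$. The propagation matrix $\widetilde A_{[v]}\in\mathbb R^{\mathcal V\times\mathcal V}$ has entries

$$
\big[\widetilde A_{[v]}\big]_{a,b}=\frac{1}{\sqrt{\delta_{[v]}(a)\,\delta_{[v]}(b)}}
$$

when $a,b\in\mathcal V_{[v]}$ are equal or adjacent in $\mathcal G_{[v]}$. All its other entries are zero. As in [1], oversmoothing refers to propagation alone, without weights, biases or activations. The embeddings of $v$ at depth $L$ and at infinite depth are

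$$
m^{(L)}_{[v]}=\big[\widetilde A_{[v]}^{\,L}X\big]_{v,:},\qquad m_{[v]}=\lim_{L\to\infty}m^{(L)}_{[v]}.
$$

**Definition 2.1 (Continuous features).** The distribution of $X$ is *continuous* if, for each proper linear subspace $Z\subset\mathbb R^{\mathcal V}$, almost surely some column of $X$ lies outside $Z$.

Every distribution with a density on $\mathbb R^{\mathcal V\times d}$ qualifies, since $Z^d$ has Lebesgue measure zero. The entries of $X$ need not be independent. This avoidance property is what the proof in [1] uses under the name "continuous".

## 3 Decoupling Separation and Convergence

Section 3.1 gives the main result, and Sections 3.2 and 3.3 give the companion results. Theorems and corollaries carry the same numbers as their counterparts in [1]. All proofs are in Appendix A.

### 3.1 Analysis on shaDow-GCN: Conservation Perspective

In place of the limit formula of [1], we use only the following weaker fact.

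**Proposition 3.1.** *For each $w\in\mathcal V_{[v]}$, the sequence $\big[\widetilde A_{[v]}^{\,L}\big]_{v,w}$ does not tend to zero as $L\to\infty$.*

**Theorem 3.2.** *Fix $\mathcal G$, the extractor, and any function $\phi:\mathcal V\to\mathbb R\setminus\{0\}$. Draw $X$ from a continuous distribution. Almost surely, for all $u,v$ with $\mathcal V_{[u]}\ne\mathcal V_{[v]}$,*

$$
\phi(v)\,m^{(L)}_{[v]}-\phi(u)\,m^{(L)}_{[u]}\ \not\to\ 0\qquad\text{as }L\to\infty. \tag{1}
$$

*In particular, the rescaled limits $\overline m_{[v]}=\phi(v)\,m_{[v]}$ satisfy $\overline m_{[v]}\ne\overline m_{[u]}$ for all such pairs.*

The last sentence is the theorem of [1], where $\phi$ is a nonzero structural factor such as $\delta_{[v]}(v)^{-1/2}$. Write $\mathcal M=\{\overline m_{[v]}:v\in\mathcal V\}$.

**Corollary 3.2.1.** *If each scope has at most $n$ nodes, then $|\mathcal M|\ge\lceil|\mathcal V|/n\rceil$ almost surely.*

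**Corollary 3.2.2.** *If the sets $\mathcal V_{[v]}$ are pairwise distinct, then $|\mathcal M|=|\mathcal V|$ almost surely.*

**Remark on convergence.** The proof of (1) uses three properties of the propagation matrix $B$:

1. It is nonnegative and supported on the scope.
2. It is positive along the edges of the scope, in both directions.
3. It satisfies $s^{\mathsf T}B=s^{\mathsf T}$ for a vector $s$ that is positive on the scope.

So (1) also holds for random walk normalization and for positive edge weights. It holds without self-loops too, provided each scope has at least two nodes. In that case the limit can fail to exist: on a single edge, $B$ swaps the two values forever. Thus no convergence theorem is implicit in the argument.

**Remark on features.** "Continuous" cannot be weakened to "without atoms". Take a 4-cycle with 1-hop scopes and $\phi=1$, and give all nodes the same Gaussian feature. The scopes are distinct, but the embeddings agree by symmetry.

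### 3.2 Analysis on shaDow-SAGE: Contraction Perspective

Approximating a prescribed function does require the value of the limit. The target function in [1] is

$$
\tau=C\sum_{w\in\mathcal V_{[v]}}\delta_{[v]}(w)\,X_{w,:},
$$

where $C$ is a constant. A shaDow-SAGE layer sends $H$ to $\sigma(HW_1+\widehat A_{[v]}HW_2)$, where $\widehat A_{[v]}$ averages over neighborhoods in the scope. As in the proof in [1], we include self-loops and take $\sigma$ to be the identity. Let $e_{[v]}$ be the unit vector that is a positive multiple of $\sqrt{\delta_{[v]}}$ on the scope and is zero elsewhere.

**Theorem 3.3.** *Fix a scope $\mathcal G_{[v]}$. For each $X$, with error decaying exponentially in $L$:*

1. *$m^{(L)}_{[v]}$ converges to $[e_{[v]}]_v\,e_{[v]}^{\mathsf T}X$;*
2. *an $L$-layer shaDow-SAGE, with weights independent of $X$, approximates $\tau$.*

Part 1 confirms that $m_{[v]}$ is well defined and agrees with the formula in Proposition 3.1 of [1].

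### 3.3 Analysis on shaDow-GIN: Interpolation Perspective

The last theorem of [1] compares the model with the 1-dimensional Weisfeiler–Lehman test (1-WL). This test initially colors each node by its features. In each round, it recolors a node by its current color together with the multiset of its neighbors' colors.

**Theorem 3.4.** *Let the scopes be the induced $L$-hop subgraphs. On each scope apply $L'>L$ layers of the form*

$$
h_a^{(\ell)}=f_1^{(\ell)}\Big(h_a^{(\ell-1)},\ \sum_{b\sim a}f_2^{(\ell)}\big(h_a^{(\ell-1)},h_b^{(\ell-1)}\big)\Big),
$$

*where $f_1^{(\ell)}$ and $f_2^{(\ell)}$ are ReLU multilayer perceptrons. On any finite graph, some such model separates all pairs of nodes separated by $L$ rounds of 1-WL. On some graph, a model with $L=1$ and $L'=2$ separates a pair that 1-WL never separates.*

Any finite family of graphs is covered by taking its disjoint union.

## 4 Related Work

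**Oversmoothing.** The closest work is [1], whose Theorem 3.2 also appears in the earlier version [2]. The theorem, its corollaries and the use of measure-zero subspaces are due to those authors. Spectral accounts of oversmoothing go back to [4, 5]. Roth [7] simplifies them through power iteration, using the Jordan form, while Keriven [8] invokes the ergodic theorem for stochastic matrices. Other works prove that residual connections or normalization counteract oversmoothing [15, 16], by changing the layer rather than the scope.

**Markov chains.** Proposition 3.1 adapts the classical reason that a finite irreducible chain has no null or transient states: vanishing of transition probabilities spreads between communicating states, while total probability is conserved [10, Chapter XV]. Our contribution is to observe that this fact, applied to one input, replaces the convergence analysis in the separation argument. Biswas [9] surveys proofs of the full convergence theorem, including Markov's elementary one. The proof of Theorem 3.3 is Doeblin's minorization argument (compare [11, Theorem 4.9]).

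**Expressivity beyond 1-WL.** Simulating color refinement by sum aggregation is due to Xu et al. [12] and Morris et al. [13]. Sandfelder et al. [14] detect triangles by two rounds of message passing in ego-networks. The proof of Theorem 3.4 combines these ideas with the identity layers used in [1].

## 5 Conclusion

The non-oversmoothing theorem for shaDow-GCN follows from linearity, connectedness and one conserved sum. Linearity reduces the almost-sure claim to a single test input. Connectedness and conservation keep the response to that input from fading. The value of the limit and the speed of convergence are not needed to tell the targets apart.

## References

[1] H. Zeng, M. Zhang, Y. Xia, A. Srivastava, A. Malevich, R. Kannan, V. Prasanna, L. Jin, R. Chen. Decoupling the depth and scope of graph neural networks. NeurIPS 2021. arXiv:2201.07858.

[2] H. Zeng et al. Deep graph neural networks with shallow subgraph samplers. arXiv:2012.01380.

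[3] T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. ICLR 2017.

[4] Q. Li, Z. Han, X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. AAAI 2018.

[5] K. Oono, T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. ICLR 2020.

[6] W. Huang, Y. Rong, T. Xu, F. Sun, J. Huang. Tackling over-smoothing for general graph convolutional networks. arXiv:2008.09864.

[7] A. Roth. Simplifying the theory on over-smoothing. arXiv:2407.11876.

[8] N. Keriven. Not too little, not too much: a theoretical analysis of graph (over)smoothing. arXiv:2205.12156.

[9] S. Biswas. Various proofs of the fundamental theorem of Markov chains. arXiv:2204.00784.

[10] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, 1968.

[11] D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

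[12] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR 2019.

[13] C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI 2019.

[14] D. Sandfelder, P. Vijayan, W. Hamilton. Ego-GNNs: exploiting ego structures in graph neural networks. ICASSP 2021. arXiv:2107.10957.

[15] M. Scholkemper, X. Wu, A. Jadbabaie, M. Schaub. Residual connections and normalization can provably prevent oversmoothing in GNNs. arXiv:2406.02997.

[16] Z. Chen, Z. Lin, S. Chen, Y. Polyanskiy, P. Rigollet. Residual connections provably mitigate oversmoothing in graph neural networks. arXiv:2501.00762.

## Appendix A. Proofs

### A.1 Proof on shaDow-GCN Separation

*Proof of Proposition 3.1.* Let $B$ be the restriction of $\widetilde A_{[v]}$ to $\mathcal V_{[v]}$, and put $s_a=\sqrt{\delta_{[v]}(a)}$. The sum $\sum_a s_aB_{a,b}$ has $s_b^2$ nonzero terms, each equal to $1/s_b$. Hence $s^{\mathsf T}B=s^{\mathsf T}$, and so

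$$
\sum_a s_a\,[B^L]_{a,w}=s_w>0\qquad\text{for every }L. \tag{2}
$$

Say that a node $a$ *fades* if $[B^L]_{a,w}\to0$. If $b$ is a neighbor of $a$ in the scope, then $B_{a,b}>0$ and

$$
[B^{L+1}]_{a,w}\ \ge\ B_{a,b}\,[B^L]_{b,w}\ \ge\ 0 .
$$

So every neighbor of a fading node fades. The scope is connected, so if $v$ faded, every term of the finite sum (2) would tend to zero, a contradiction. ∎

*Proof of Theorem 3.2.* There are finitely many pairs $u,v$, so it suffices to treat one. Exchanging $u$ and $v$ if necessary, pick $w\in\mathcal V_{[v]}\setminus\mathcal V_{[u]}$. The set

$$
Z=\Big\{x\in\mathbb R^{\mathcal V}:\ \phi(v)\big[\widetilde A_{[v]}^{\,L}x\big]_v-\phi(u)\big[\widetilde A_{[u]}^{\,L}x\big]_u\to0\Big\}
$$

is a linear subspace. Let $x$ be the indicator vector of $w$. The second term is then zero for every $L$, while the first does not tend to zero, by Proposition 3.1 and $\phi(v)\neq0$. So $Z$ is proper. Almost surely some column of $X$ lies outside $Z$, which is (1). ∎

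*Proof of Corollaries 3.2.1 and 3.2.2.* By Theorem 3.2, $|\mathcal M|$ is almost surely at least the number of distinct sets $\mathcal V_{[v]}$. This gives the second corollary. For the first, each target belongs to its own scope, so a set of at most $n$ nodes serves at most $n$ targets. ∎

### A.2 Proof on the Limit and shaDow-SAGE

*Proof of Theorem 3.3.* Keep $B$ and $s$ as above, and put $e=s/\|s\|_2$. Then $e^{\mathsf T}B=e^{\mathsf T}$ and, by symmetry, $Be=e$. Inequalities and absolute values below are entrywise.

Let $r=|\mathcal V_{[v]}|$. Connectedness and self-loops give $B^r>0$, so $R=B^r-c\,ee^{\mathsf T}\ge0$ for some $c\in(0,1)$. Suppose that $e^{\mathsf T}y=0$ and $|y|\le Ke$. Then $By$ has the same two properties, and

$$
|B^ry|=|Ry|\le KRe=(1-c)Ke.
$$

Given $x$, apply this repeatedly to $y=x-ee^{\mathsf T}x$, with $K=\max_a|y_a|/e_a$. We obtain

$$
|B^Lx-ee^{\mathsf T}x|=|B^Ly|\le(1-c)^{\lfloor L/r\rfloor}Ke .
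$$

Taking $x$ to be each column of $X$, restricted to the scope, proves part 1.

On the scope, $\widehat A_{[v]}=S^{-1}BS$ with $S=\operatorname{diag}(s)$. Therefore

$$
\big[\widehat A_{[v]}^{\,L}\big]_{v,w}=\frac{s_w}{s_v}\,[B^L]_{v,w}\ \longrightarrow\ \frac{\delta_{[v]}(w)}{\|s\|_2^2}
$$

exponentially fast. Take $W_1=0$ and $W_2=I$ in every layer, except that $W_2=C\|s\|_2^2\,I$ in the last. The output at $v$ is $C\|s\|_2^2\,[\widehat A_{[v]}^{\,L}X]_{v,:}$, which proves part 2. ∎

### A.3 Proof on shaDow-GIN

*Proof of Theorem 3.4.* A ReLU network can realize any function on a finite set of vectors exactly: choose a linear functional that is injective on the set, then interpolate piecewise linearly.

Represent the initial colors by the features and later colors by distinct numbers. For $1\le\ell\le L$, let $f_2^{(\ell)}$ return the one-hot code of the neighbor's round-$(\ell-1)$ color, so that the sum is a color histogram. Let $f_1^{(\ell)}$ send each pair of color and histogram occurring in $\mathcal G$ to the resulting round-$\ell$ color.

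A node within distance $L-\ell$ of the target keeps all its edges in the scope, and its neighbors are within distance $L-\ell+1$. By induction on $\ell$, it holds its round-$\ell$ color after layer $\ell$. So the target holds its round-$L$ color after $L$ layers. The remaining layers preserve this color by taking $f_1(h,z)=h$.

For strictness, take the disjoint union of a triangle and a 4-cycle, with all features equal to $1$. The graph is 2-regular, so 1-WL gives all nodes the same color in every round. Use 1-hop scopes and two layers with $f_2(h,h')=h'$ and $f_1(h,z)=z$. A target in the triangle sees the whole triangle and outputs $4$. A target in the 4-cycle is the middle node of a three-node path and outputs $2$. ∎
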